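# Rapid mixing does not imply efficient coupling: query lower bounds for unbiased Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased Markov chain Monte Carlo (MCMC) relies on pairs of chains that meet. When a chain mixes quickly but meets slowly, one looks for a better coupling or a different sampler. We show that there may be none, if the target is accessed only through evaluations of its density and derivatives. We construct a family of smooth positive densities on $\mathbb R^d$ on which random walk Metropolis, started from the standard Normal distribution, mixes in time polynomial in $d$. In the worst case over this family, every lagged coupling of these chains, Markovian or not, needs exponential expected work to meet. For any other sampler that converges geometrically on a polynomial time scale, every coupling with polynomially many evaluations per iteration has a meeting time with exponentially large second moment. Finally, for a fixed bounded test function, no estimator that is unbiased on the family has both polynomial variance and a cost with geometric tails on a polynomial scale. Unbiased estimation at polynomial expected cost remains possible on the family, by means of a rare exhaustive search. We show that rare runs of exponential length are unavoidable when the variance and the mean square cost are polynomial.

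## 1 Introduction

Jacob, O'Leary and Atchadé (2020), building on Glynn and Rhee (2014), turn an MCMC algorithm into an unbiased estimator by running two copies of the chain until they meet. If the meeting time has geometric tails, so does the cost of the estimator, and independent replicates can be run in parallel with a short completion time (see also Wang, Blanchet and Glynn, 2024). They distinguish two reasons for a long meeting time: a slow chain and a poor coupling. Much later work addresses the second, by designing couplings (Heng and Jacob, 2019; Wang, O'Leary and Jacob, 2021; Papp and Sherlock, 2025) or by analysing contractive ones (arXiv:2612.07272). It is natural to ask whether this programme can always succeed. If a standard sampler mixes in polynomial time, can some sampler and some coupling deliver these guarantees with polynomial constants?

We answer in the negative, for algorithms that learn about the target by evaluating its density and derivatives at points of their choice. We construct a finite family of targets on $\mathbb R^d$. Their log-densities have polynomially bounded Hessians, their Poincaré constants are polynomial, and random walk Metropolis mixes on them in polynomial time. The following statements hold in the worst case over the family, even for algorithms that know the family, the mixing bound and the normalizing constant.

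1. Every lagged coupling of random walk Metropolis chains takes expected work $2^{\Omega(d)}$ to meet (Theorem 3.1).
2. For every sampler that converges geometrically on a polynomial time scale, and every coupling with polynomial lag and polynomial cost per iteration, the coupling bound on the distance to stationarity stays at or above $1/2$ for $2^{\Omega(d)}$ iterations (Theorem 3.2).
3. Every unbiased estimator of the mean of a fixed bounded function, with polynomial variance and polynomial mean square cost, makes $2^{\Omega(d)}$ evaluations with probability at least $\exp(-\mathrm{poly}(d))$ (Theorem 3.3). In particular its cost cannot have geometric tails on a polynomial scale. The form of this bound cannot be improved (Proposition 3.5).

The closest earlier result is that of Kumar and Ramesh (2001). They give graphs on which the Jerrum–Sinclair chain mixes rapidly while every Markovian coupling is exponentially slow. That leaves open couplings that look ahead, which can do better (Hayes and Vigoda, 2003). Indeed a coupling attaining the total variation distance always exists (Griffeath, 1975), so an obstruction to all couplings has to be computational. Asmussen, Glynn and Thorisson (1992) prove impossibility results for processes that can only be simulated. Bhatnagar, Bogdanov and Mossel (2011) prove that an unknown mixing time is hard to estimate. Here the density can be evaluated anywhere and a mixing bound is given. On the positive side, Göbel et al. (2024) obtain exact samples from rapidly mixing finite chains in polynomial expected time, using an exponential computation with small probability. They ask whether a stronger running time guarantee is possible. In the query model, our results show that it is not.

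The proofs borrow several ideas. A random graph with hidden labels looks like a tree to a short exploration (Goldreich and Ron, 2002; Childs et al., 2003), and the difficulty of finding paths in expanders underlies the hash functions of Charles, Lauter and Goren (2009). Our mixing bound is a decomposition argument in the style of Madras and Randall (2002) and Ge, Lee and Risteski (2018). We also use centred counts of self-avoiding paths, which come from community detection (Mossel, Neeman and Sly, 2018; Hopkins and Steurer, 2017). The step that we believe to be new is to use these counts as test functions that detect how far an algorithm has travelled to reach its output.

Section 2 defines the model and the targets. Section 3 states the lower bounds, and Section 4 presents the lemma on which they rest. Section 5 discusses their scope. All proofs are in the appendix.

## 2 Coupled chains with access to the density

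### 2.1 Algorithms and their cost

Let $\mathcal P$ be a family of probability densities on $\mathbb R^d$. An algorithm knows $\mathcal P$, but not which $\pi\in\mathcal P$ is the target. A *query* at $x$ returns the restriction of $\pi$ to the unit ball around $x$, which includes $\pi(x)$ and all its derivatives. Each query and each output is a measurable function of a random seed and of the earlier answers. All other computation is free.

We write $\mathbb P_\pi$ and $\mathbb E_\pi$ for probability and expectation over the seed when the target is $\pi$, and $\pi(f)=\int f(x)\pi(x)\,dx$.

### 2.2 Couplings

A *coupling with lag* $L\ge1$ is an algorithm that outputs points $X_0,\dots,X_{L-1}$ of $\mathbb R^d$, and then pairs $(X_t,Y_{t-L})$ for $t=L,L+1,\dots$. It must satisfy the following for every $\pi\in\mathcal P$.

**Assumption 2.1.** For each $t$, the variables $X_t$ and $Y_t$ have the same distribution, denoted by $\pi_t$.

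**Assumption 2.2.** There is a random time $\tau\ge L$, the meeting time, such that $X_t=Y_{t-L}$ for all $t\ge\tau$.

No Markov property is required. The algorithm may look ahead and may carry auxiliary variables, so tempering and particle methods are included. The *work* $W$ is $\tau$ plus the number of queries made up to the output of $(X_\tau,Y_{\tau-L})$.

Suppose that $L=1$, that $h$ is bounded, that $\pi_t(h)\to\pi(h)$, and that $\tau$ has geometric tails. Jacob et al. (2020) show that
$$H=h(X_0)+\sum_{t=1}^{\tau-1}\big(h(X_t)-h(Y_{t-1})\big) \tag{2.1}$$
is then unbiased for $\pi(h)$. Its time-averaged and lagged variants also run the chains until $\tau$. When $\pi_t\to\pi$, the meeting time gives the convergence diagnostic of Biswas, Jacob and Vanetti (2019):
$$d_{\rm TV}(\pi_k,\pi)\le u_\pi(k):=\sum_{j\ge1}\mathbb P_\pi(\tau>k+jL). \tag{2.2}$$

### 2.3 A family of targets

Throughout, $n$ is an integer larger than an absolute constant, and
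$$B=2^{\lfloor n/40\rfloor},\qquad 2n+1\le d\le B^{1/10}.$$
The lower bounds will be powers of $B$. Each target is a mixture of almost Normal components, laid along the edges of an expander graph. The parameters are
$$N=B^{20},\quad D=B^2,\quad q=2n+1,\quad r=S=n^2,\quad R=n^3,\quad J=n^4 .$$

An *instance* consists of:

- a graph on $\{1,\dots,N\}$ with adjacency matrix $A$, in which vertex $1$ is called the root;
- distinct labels $z_v\in\{0,1\}^n$, with $z_1=0$;
- signs $\sigma_v\in\{-1,1\}$.

The instance is *good* if all degrees are at most $2D$ and, for every $F\in\mathbb R^N$ with average $\bar F$,
$$\sum_{\text{edges }\{u,v\}}(F_u-F_v)^2\ge\frac D2\sum_v(F_v-\bar F)^2. \tag{2.3}$$

Write $\bar x=(x^0,x^1,x^2)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$ for the first $q$ coordinates of $x$. We call $x^1$ and $x^2$ the two *registers*. Let $\varphi$ be the standard Normal density on $\mathbb R^q$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$, and put $\psi(y)=\varphi(y)\chi(|y|^2/r^2)$. A *bump* with centre $c$ and weight $w$ is the function $w\psi(\cdot-c)$.

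For a good instance, each vertex $u$ *owns* the bumps in the table below. Here $v$ ranges over the neighbours of $u$, $j$ ranges over $1,\dots,J$, and $y_{uvj}=R\{z_u+(j/J)(z_v-z_u)\}$.

| Bump | Centre | Weight |
|---|---|---|
| hub | $(0,Rz_u,Rz_u)$ | $3-\deg(u)/D$ |
| flag | $(\sigma_u,Rz_u,Rz_u)$ | $1$ |
| first leg towards $v$ | $(0,Rz_u,y_{uvj})$ | $1/(2DJ)$ |
| second leg towards $v$ | $(0,y_{uvj},Rz_u)$ | $1/(2DJ)$ |

The weights owned by a vertex sum to $4$. Every centre owned by $u$ has a register equal to $Rz_u$.

Let $g_j$ be the density of $\mathcal N(0,S^{2j/J}I_q)$, and call $J^{-1}\sum_{j=1}^Jg_j$ the *background*. Let $\gamma_v$ be the sum of the bumps owned by $v$, with the background added when $v=1$. Put $\gamma=\sum_v\gamma_v$. Its integral $Z=1+4N\int\psi$ is the same for all instances.

The target $\pi$ is the distribution under which $\bar x$ has density $\gamma/Z$ and the other $d-q$ coordinates are independent standard Normals. From now on $\mathcal P$ is the set of targets of good instances, and the test function is $h(x)=\operatorname{sign}(x^0)$. Let $P$ be the random walk Metropolis kernel with proposal $\mathcal N(x,I_d/d)$, and let $\mu=\mathcal N(0,I_d)$.

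**Proposition 2.1.** There is an absolute constant $c_1$ such that, with $t_\star=c_1n^{12}d$, every $\pi\in\mathcal P$ has the following properties.

(a) It is positive and infinitely differentiable, $\|\nabla^2\log\pi\|\le n^{c_1}$ on $\mathbb R^d$, and its Poincaré constant is at most $c_1n^{12}$.

(b) We have $\mu\le10N\pi$ and $\|P^tf-\pi(f)\|_{L^2(\pi)}\le e^{-t/t_\star}\|f\|_{L^2(\pi)}$. Consequently
$$d_{\rm TV}(\mu P^t,\pi)\le2^ne^{-t/t_\star}.$$

(c) We have $\pi(h)=\alpha N^{-1}\sum_v\sigma_v$, where $\alpha\ge1/6$ does not depend on the instance.

The mixing time from $\mu$ is thus $O(n^{13}d)$. With $n=\lfloor(d-1)/2\rfloor$ it is polynomial and $B=2^{\Omega(d)}$, which is the case described in the introduction. With $n=\lceil\log^2d\rceil$ it is linear in $d$ up to logarithmic factors, and $B$ still grows faster than every power of $d$.

## 3 Lower bounds

### 3.1 Couplings of random walk Metropolis

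The first result places no restriction on how a coupling spends its queries.

**Theorem 3.1.**

(a) Consider a coupling, with any lag, such that for every $\pi\in\mathcal P$ each of $(X_t)$ and $(Y_t)$ is a Markov chain with initial distribution $\mu$ and kernel $P$. Then
$$\max_{\pi\in\mathcal P}\mathbb E_\pi[W]\ge B^{1/3}.$$

(b) Suppose instead that an algorithm is given independent draws $X_0,Y_0$ from $\pi$, and extends each to a Markov chain with kernel $P$. Let $\tau=\inf\{t:X_t=Y_t\}$, and define $W$ as before. Then
$$\min_{\pi\in\mathcal P}\mathbb P_\pi(W\le B)\le B^{-12}.$$

Part (a) concerns the initialization of Jacob et al. (2020), and bounds the expected work of their estimators for every choice of burn-in, length and lag. Part (b) concerns the initialization used in the moment condition of Atchadé and Jacob (2024, Assumption 1).

### 3.2 Couplings of other samplers

One might hope to replace $P$ by a sampler that is easier to couple. The next result allows any sampler and any initial distribution, provided that the cost per iteration is bounded.

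**Assumption 3.1.** There is an integer $Q\ge1$ such that, for all $t\ge1$, the outputs up to time $t$ are produced with at most $Qt$ queries.

**Theorem 3.2.** Consider a coupling with lag $L$ that satisfies Assumption 3.1.

(a) Let $k,j\ge1$ be integers with $T:=k+jL\le B/Q$. Then
$$\max_{\pi\in\mathcal P}u_\pi(k)\ge\frac12\qquad\text{or}\qquad\max_{\pi\in\mathcal P}d_{\rm TV}(\pi_T,\pi)\ge2^{-3nQk}.$$

(b) Suppose that $d_{\rm TV}(\pi_t,\pi)\le2^ne^{-t/K}$ for all $t$ and all $\pi\in\mathcal P$, and that $K,Q,L\le B^{1/5}$. Then there is a $\pi\in\mathcal P$ such that $u_\pi(k)\ge1/2$ for all $k\le B^{1/5}$, and
$$\mathbb E_\pi[\tau^{1+\eta}]\ge\tfrac12\lfloor B^{1/5}\rfloor^{\eta}\qquad\text{for all }\eta>0 .$$

By Proposition 2.1, random walk Metropolis meets the convergence hypothesis in (b). For any sampler that does, the diagnostic (2.2) remains uninformative long after a chain with polynomial $K$ has converged.

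### 3.3 Arbitrary unbiased estimators

We now drop couplings altogether. An *estimator* is an algorithm that stops after an almost surely finite number $C$ of queries and outputs a real number $H$.

**Theorem 3.3.** Let $V\le B$, and let $k\in[1,B]$ be an integer. Suppose that for all $\pi\in\mathcal P$,
$$\mathbb E_\pi[H^2]\le V\qquad\text{and}\qquad V\,\mathbb E_\pi[(C-k)_+]\le\frac1{200}.$$
Then
$$\max_{\pi\in\mathcal P}\big|\mathbb E_\pi[H]-\pi(h)\big|+\max_{\pi\in\mathcal P}\mathbb P_\pi(C>B)\ge2^{-4nk}.$$

Since $(C-k)_+\le C^2/(4k)$, a bound $\mathbb E_\pi[C^2]\le V'$ gives the second hypothesis with $k=\lceil50VV'\rceil$. This yields statement 3 of the introduction.

**Corollary 3.4.** Let $K\ge1$. In each part, the hypotheses are required for all $\pi\in\mathcal P$ and all real $t\ge0$.

(a) If $H$ is unbiased for $\pi(h)$, $\mathbb E_\pi[H^2]\le K$ and $\mathbb P_\pi(C>t)\le Ke^{-t/K}$, then $K\ge B^{1/3}$.

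(b) If a coupling with lag one satisfies Assumption 3.1 with $Q\le K$, together with $\pi_t(h)\to\pi(h)$ and $\mathbb P_\pi(\tau>t)\le Ke^{-t/K}$, then $K\ge B^{1/10}$.

(c) If an algorithm makes at most $K$ queries, succeeds with probability at least $1/2$, and conditionally on success outputs an exact draw from $\pi$, then $K\ge B^{1/3}/2$.

Part (b) answers the question of the introduction. On $\mathcal P$, no sampler and coupling of polynomial cost per iteration satisfy the assumptions of Jacob et al. (2020) with polynomial constants.

### 3.4 What remains possible

The next estimator adapts the device of Göbel et al. (2024). It shows that the exponent $4nk$ in Theorem 3.3 is correct up to a factor polynomial in $d$.

**Proposition 3.5.** For each integer $k\ge10nt_\star$ there is an estimator, unbiased for $\pi(h)$ on $\mathcal P$, with $|H|\le2$. Its cost is $k+4^n$ with probability $e^{-k/(2t_\star)}$, and $k$ otherwise. In particular $\mathbb E_\pi[C^2]\le2k^2+1$, and for $k\le B$ the hypotheses of Theorem 3.3 hold with $V=4$.

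Together with Theorem 3.1, this separates coupling from unbiased estimation. On $\mathcal P$, the bias of random walk Metropolis can be removed with polynomially many queries in expectation, but not by making two copies of the chain meet.

## 4 Exploring the hidden graph

### 4.1 From queries to probes

A *probe* of a label $z\in\{0,1\}^n$ returns "empty" if no vertex has that label. If $z=z_u$, it returns $u$, the sign $\sigma_u$, the row $A_{u\cdot}$ and the labels of the neighbours of $u$. The vertex $u$ is then *explored*. A vertex is *seen* if it is explored or adjacent to an explored vertex.

A query at $x$ can be answered with two probes. Indeed, a bump that affects the answer has its centre within $2r+1<R/2$ of $\bar x$. The label of its owner is therefore obtained by rounding $x^1/R$ or $x^2/R$ to $\{0,1\}^n$, and a probe of that label determines all the bumps of the owner.

An *exploration* is a randomized adaptive sequence of at most $10B$ probes, with the root explored at the outset. It stops if it finds a degree larger than $2D$. Let $\mathcal F$ be the $\sigma$-field generated by its seed and its answers. Let $\Gamma$ be the graph formed by the seen vertices and the edges that have an explored endpoint.

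A probe is *lucky* if it hits an unseen vertex. A *collision* is a newly revealed edge from the vertex being explored to a vertex already seen. Let $\mathcal T$ be the event that there is no lucky probe and no collision. On $\mathcal T$ the graph $\Gamma$ is a tree, and $\operatorname{depth}(v)$ denotes the distance from the root in $\Gamma$.

### 4.2 A test function that detects depth

Let $\mathbb P$ be the joint law of the seed and of an independent random instance. In this instance, edges are present independently with probability $p=D/N$. The labels $z_2,\dots,z_N$ are uniform among distinct nonzero labels, and the signs are independent and uniform. These three ingredients are independent. Let $\mathbb P^*$ be $\mathbb P$ conditioned on the instance being good. An expectation $\mathbb E^*$ is thus an average over targets in $\mathcal P$.

For $\ell\ge1$ define
$$\Phi_\ell(v)=\sum_{i=0}^{\ell}\ \sum_{(v_0,\dots,v_i)}\ \prod_{a=1}^{i}\big(A_{v_{a-1}v_a}-p\big),$$
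where the inner sum is over all sequences of distinct vertices with $v_0=1$ and $v_i=v$.

**Lemma 4.1.** For every exploration and every $1\le\ell\le10B$, the following hold.

(a) $\mathbb P^*(\mathcal T^c)\le B^{-13}$.

(b) $|\Phi_\ell(v)|\le N^\ell$ for all $v$. Moreover $\Phi_\ell(1)=1$, and $|\mathbb E^*[\Phi_\ell(v)]|\le B^{-3}$ for $v\ne1$.

(c) There is an $\mathcal F$-measurable $\varepsilon\ge\mathbf 1(\mathcal T^c)$ with $\mathbb E^*[\varepsilon^2]\le B^{-6}$ such that, for all explored $v$,
$$\Big|\mathbb E^*[\Phi_\ell(v)\mid\mathcal F]-\mathbf 1\big(\mathcal T,\ \operatorname{depth}(v)\le\ell\big)\Big|\le\varepsilon .$$

The function $\Phi_\ell$ depends only on the graph. Yet its mean is about $1$ at a vertex that an algorithm reached at depth at most $\ell$. Its mean is about $0$ at a vertex reached at greater depth, and at a uniformly drawn vertex. Since $\Phi_\ell$ can be very large, this is compatible with rapid mixing. An exact identity, such as Assumption 2.1 or unbiasedness, can be tested against a function of any size, and this is how the lemma is used.

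**Remark 4.2.** The proof of Theorem 3.3 uses only probes and the formula in Proposition 2.1(c). It therefore applies, with $\alpha=1$, to the uniform distribution on the labels $\{z_v\}$. Consider the chain on these labels that draws $i$ uniformly from $\{1,\dots,4D\}$ and moves to the $i$-th neighbour if there is one. Its eigenvalues are nonnegative, and its spectral gap is at least $1/8$ by (2.3). It reaches total variation error $\delta$ in $O(n+\log(1/\delta))$ probes. By the proof of Corollary 3.4(c), an exact sampler with bounded running time, in the sense of Jerrum, Valiant and Vazirani (1986), needs $2^{\Omega(n)}$ probes. This is the negative answer, in the query model, to the question of Göbel et al. (2024).

## 5 Discussion

Mixing times, spectral gaps and smoothness do not by themselves control the cost of coupling. Any general polynomial bound on that cost, for algorithms that only evaluate the density and its derivatives, must use further structure of the target. It also follows that long meeting times, even after every effort to improve the coupling, do not imply that the chain mixes slowly.

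The results have limits. They are worst-case bounds in a query model, and the exponents have not been optimized. The targets are not log-concave, do not come from a statistical model, and have exponentially many components. We prove nothing about algorithms that can inspect a short program computing the density. For samplers other than random walk Metropolis, Theorem 3.2 gives exponential bounds on moments of order above one, but not on the mean. It would be useful to know whether the same obstruction occurs in posterior distributions met in practice.

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.

arXiv:2612.07272 (2026). Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity.

Asmussen, S., Glynn, P. W. and Thorisson, H. (1992). Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.* 2.

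Atchadé, Y. F. and Jacob, P. E. (2024). Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851.

Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15.

Bhatnagar, N., Bogdanov, A. and Mossel, E. (2011). The computational complexity of estimating MCMC convergence time. *RANDOM*.

Biswas, N., Jacob, P. E. and Vanetti, P. (2019). Estimating convergence of Markov chains with L-lag couplings. *NeurIPS*.

Charles, D., Lauter, K. and Goren, E. (2009). Cryptographic hash functions from expander graphs. *J. Cryptology* 22.

Childs, A., Cleve, R., Deotto, E., Farhi, E., Gutmann, S. and Spielman, D. (2003). Exponential algorithmic speedup by a quantum walk. *STOC*.

Ge, R., Lee, H. and Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793.

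Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A.

Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

Goldreich, O. and Ron, D. (2002). Property testing in bounded degree graphs. *Algorithmica* 32.

Griffeath, D. (1975). A maximal coupling for Markov chains. *Z. Wahrsch. Verw. Gebiete* 31.

Hayes, T. and Vigoda, E. (2003). A non-Markovian coupling for randomly sampling colorings. *FOCS*.

Heng, J. and Jacob, P. E. (2019). Unbiased Hamiltonian Monte Carlo with couplings. *Biometrika* 106.

Hopkins, S. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.

Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82, 543–600. arXiv:1708.03625.

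Jerrum, M., Valiant, L. and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43.

Kumar, V. S. A. and Ramesh, H. (2001). Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures Algorithms* 18.

Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.* 12.

Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica* 38.

Papp, T. P. and Sherlock, C. (2025). Scalable couplings for the random walk Metropolis algorithm. *J. R. Stat. Soc. B*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wang, G., Blanchet, J. and Glynn, P. W. (2024). When are unbiased Monte Carlo estimators more preferable than biased ones? arXiv:2404.01431.

Wang, G., O'Leary, J. and Jacob, P. E. (2021). Maximal couplings of the Metropolis–Hastings algorithm. *AISTATS*. arXiv:2010.08573.

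## A Proofs

Constants implied by $O(\cdot)$, and the constant $c>0$, are absolute. We use two published results.

* **Spectral gap** (Andrieu et al., 2024, Theorem 1). Let $\nu$ be a density on $\mathbb R^d$ with $aI\preceq-\nabla^2\log\nu\preceq I$. Random walk Metropolis for $\nu$ with proposal $\mathcal N(x,I_d/d)$ has spectral gap at least $ca/d$.
* **Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite matrices of dimension at most $N$ and norm at most $2$, whose expectation is $D$ times the identity. Its least eigenvalue is below $D/2$ with probability at most $Ne^{-D/16}$.

### A.1 Proof of Proposition 2.1

*Removing the truncation.* Let $\gamma^*$ be $\gamma$ with $\psi$ replaced by $\varphi$. Every centre $c_0$ satisfies $|c_0|^2\le1+2n^7$. If $\rho=|\bar x-c_0|\ge r$, then
$$\log\frac{\varphi(\bar x-c_0)}{g_J(\bar x)}\le q\log S-\frac{\rho^2}2+\frac{\rho^2+|c_0|^2}{S^2}\le-\frac{n^4}8 .$$
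The bumps have total weight $4N$, so $\gamma^*-\gamma\le4Ne^{-n^4/8}g_J\le g_J/J\le\gamma$. Hence
$$\gamma\le\gamma^*\le2\gamma. \tag{A.1}$$
The hub of the root has centre $0$ and weight at least $1$, and $Z\le5N$. This gives $\mu\le10N\pi$.

*Smoothness.* The ball $|\bar x|\le n^4$ contains the supports of all the bumps. On this ball, the first and second derivatives of each term of $\gamma$ are bounded by $n^{O(1)}$ times the corresponding term of $\gamma^*$. By (A.1), $\|\nabla^2\log\gamma\|\le n^{O(1)}$ there.

Outside the ball, $\gamma$ is the background. Put $a_j=g_j(\bar x)/\sum_ig_i(\bar x)$ and $e_j=S^{-2j/J}-S^{-2}\in[0,1]$. The Hessian of $\log\gamma$ is $-m_1I+m_2\bar x\bar x^{\top}$, where $m_1$ and $m_2$ are the mean and variance of $S^{-2j/J}$ under the weights $a_j$. Its norm is at most $1+\sum_ja_je_j|\bar x|^2$. Since $a_j\le\min(1,S^qe^{-e_j|\bar x|^2/2})$, each summand is at most $2q\log S$. This proves the Hessian bound.

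*A variance decomposition.* Extend all densities to $\mathbb R^d$ by standard Normal factors. Then $\gamma^*=\sum_aw_a\nu_a$, where each $\nu_a$ is Normal with covariance between $I$ and $S^2I$. For $f\in L^2(\pi)$, let $F_a$ and $V_a$ be its mean and variance under $\nu_a$, and put $\mathcal V=\sum_aw_aV_a$. Write $F_u$ for the mean under the hub of $u$.

If $\int\min(\nu_a,\nu_b)\ge1/2$, then
$$(F_a-F_b)^2\le4(V_a+V_b). \tag{A.2}$$
To see this, integrate $(F_a-F_b)^2\le2(f-F_a)^2+2(f-F_b)^2$ against $\min(\nu_a,\nu_b)$. The overlap condition holds for Normals with identity covariance and centres at distance at most $1$. It therefore holds for a hub and its flag, and for consecutive components along a leg starting from the hub. It also holds along $g_0,g_1,\dots,g_J$, where $g_0$ is the hub of the root, because $g_{j+1}\ge S^{-q/J}g_j\ge g_j/2$.

For a leg owned by $u$, let $\Lambda$ be the sum of the $V_a$ over its $J$ components and the hub of $u$. By (A.2) and Cauchy–Schwarz, $(F_a-F_u)^2\le8J\Lambda$ for every component $a$ of the leg. A vertex owns at most $4D$ legs and its hub has weight at least $1$, so $\sum_{\rm legs}\Lambda\le2DJ\mathcal V$. Treat the flags and the background in the same way, assigning the background to the root. This gives
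$$\sum_aw_a\big(F_a-F_{{\rm owner}(a)}\big)^2=O(J^2)\,\mathcal V .$$

For an edge $\{u,v\}$, the first leg of $u$ towards $v$ and the second leg of $v$ towards $u$ both end at $(0,Rz_u,Rz_v)$. Hence $\sum_{\rm edges}(F_u-F_v)^2=O(DJ^2)\mathcal V$. By (2.3), $\sum_u(F_u-\bar F)^2=O(J^2)\mathcal V$. Each vertex accounts for weight at most $5$, so
$$\int(f-\bar F)^2\gamma\le\int(f-\bar F)^2\gamma^*=\mathcal V+\sum_aw_a(F_a-\bar F)^2=O(J^2)\,\mathcal V. \tag{A.3}$$
The Gaussian Poincaré inequality and (A.1) give $\mathcal V\le2S^2\int|\nabla f|^2\gamma$. Since $J^2S^2=n^{12}$, part (a) follows.

*The spectral gap.* Let $\kappa$ be the density of $\mathcal N(0,I_d/d)$. The Dirichlet form of random walk Metropolis for a density $\nu$, not necessarily normalized, is
$$\mathcal E_\nu(f)=\frac12\iint\min\{\nu(x),\nu(y)\}\,\kappa(x-y)\,(f(x)-f(y))^2\,dx\,dy .$$
It is monotone, homogeneous and superadditive in $\nu$. Applying the spectral gap bound to each $\nu_a$,
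$$\mathcal V\le O(S^2d)\sum_aw_a\mathcal E_{\nu_a}(f)\le O(S^2d)\,\mathcal E_{\gamma^*}(f)\le O(S^2d)\,\mathcal E_\gamma(f).$$
With (A.3), the spectral gap of $P$ is at least $1/t_\star$.

The operator $P$ is positive semidefinite, as in Baxendale (2005). Indeed $\min\{\pi(x),\pi(y)\}=\int_0^\infty\mathbf 1(\pi(x)>s)\mathbf 1(\pi(y)>s)\,ds$, and $\kappa$ is a positive definite function. This gives the $L^2$ bound. The total variation bound follows from $\|\mu/\pi\|_{L^2(\pi)}\le\sqrt{10N}\le2^n$.

*The mean of $h$.* All terms of $\gamma$ other than the flags are even in $x^0$. Hence the formula in (c) holds with $\alpha=(N/Z)\int\operatorname{sign}(1+y^0)\psi(y)\,dy$. As $n\to\infty$, this tends to one quarter of the standard Normal mass of $[-1,1]$, which exceeds $0.17$. ∎

### A.2 Proof of Lemma 4.1

*Good instances.* On the orthogonal complement of the constants, the graph Laplacian is a sum of independent positive semidefinite matrices of norm at most $2$, with expectation $DI$. The matrix Chernoff bound, and the scalar Chernoff bound for the degrees, give
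$$\mathbb P(\text{not good})\le2Ne^{-B^2/16}. \tag{A.4}$$
In particular $\mathbb P^*\le2\mathbb P$. For $\ell\le10B$, the right side of (A.4) multiplied by $N^{2\ell}$ is smaller than any fixed negative power of $B$.

For $v\ne1$, $\Phi_\ell(v)$ is a sum of at most $N^\ell$ products. Each product is bounded by $1$ and has mean zero under $\mathbb P$. Together with (A.4), this proves (b).

*Collisions.* For a fixed seed, the set of instances that produce given answers is a product of conditions on $A$, on the labels and on the signs. Under $\mathbb P$, given the answers so far, these three remain independent. Edges between unexplored vertices and signs of unexplored vertices keep their original laws. Labels of unseen vertices are uniform among those not yet probed or revealed.

A probe is therefore lucky with conditional probability at most $2N/2^n\le2B^{-20}$. Until the exploration stops, at most $30B^3$ vertices are seen. The number of collisions is thus stochastically dominated by a Binomial variable with $330B^4$ trials and success probability $p=B^{-18}$.

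Let $g$ be the dimension of the cycle space of $\Gamma$. An edge to a previously unseen vertex closes no cycle, so $g$ is at most the number of collisions. Hence
$$\mathbb P(\mathcal T^c)=O(B^{-14}),\qquad\mathbb E[16^g]\le2. \tag{A.5}$$
This proves (a).

*The conditional mean under $\mathbb P$.* Fix answers in which all degrees are at most $2D$, and an explored vertex $v$. The steps of a sequence in the definition of $\Phi_\ell(v)$ are distinct pairs. A sequence with a step between two unexplored vertices therefore has conditional mean zero. The product for every other sequence is $\mathcal F$-measurable.

Expand each of these products by declaring each step either *real*, with factor $A_{v_{a-1}v_a}$, or *virtual*, with factor $-p$. In a nonzero term, every real step is an edge of $\Gamma$. An unseen vertex of the sequence must then lie between two explored vertices, with both adjacent steps virtual.

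Call a *jump* either a virtual step between two seen vertices, or two virtual steps through an unseen vertex. A term with $j$ jumps consists of $j+1$ vertex-disjoint paths of $\Gamma$, possibly single vertices, joined by the jumps. We bound the total absolute weight of these terms as follows.

- The ordered list of the endpoints of the jumps can be chosen in at most $(30B^3)^{2j}$ ways.
- Given its endpoints, the possibilities for one jump have total absolute weight at most $p+Np^2\le2B^{-16}$.
- The list of endpoints determines which vertices have odd degree in the set of real edges. Two edge sets with the same odd vertices differ by an element of the cycle space, so there are at most $2^g$ possible sets. The set and the list determine the paths.

The terms with $j$ jumps thus have total absolute weight at most $2^g(1800B^{-10})^j$. On $\mathcal T$ we have $g=0$, and the terms without jumps sum to $\mathbf 1(\operatorname{depth}(v)\le\ell)$. Therefore
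$$\Big|\mathbb E[\Phi_\ell(v)\mid\mathcal F]-\mathbf 1\big(\mathcal T,\ \operatorname{depth}(v)\le\ell\big)\Big|\le B^{-9}+2^{g+1}\mathbf 1(\mathcal T^c).$$

*Passing to $\mathbb P^*$.* Let $\rho=\mathbb P(\text{not good}\mid\mathcal F)$. The conditional means of $\Phi_\ell(v)$ under $\mathbb P$ and $\mathbb P^*$ differ by at most $2N^\ell\rho$. Take
$$\varepsilon=B^{-9}+2^{g+1}\mathbf 1(\mathcal T^c)+2N^\ell\rho .$$
By (A.5) and Cauchy–Schwarz, $\mathbb E^*[4^g\mathbf 1(\mathcal T^c)]=O(B^{-7})$. Also $\mathbb E^*[\rho^2]\le2\mathbb P(\text{not good})$. With (A.4), $\mathbb E^*[\varepsilon^2]=O(B^{-7})$, which proves (c). ∎

### A.3 Proof of Theorem 3.1

*Step 1: trajectories trace walks on the graph.* We first show:

(∗) Two bumps whose centres are less than $R/2$ apart have equal or adjacent owners.

Let the owners be $u$ and $u'$. One register of the second centre equals $Rz_{u'}$. The same register of the first centre lies on a segment from $Rz_u$ to $Rz_w$, where $w$ is a neighbour of $u$. If a point of this segment is at distance less than $R/2$ from a corner of $\{0,R\}^n$, rounding its coordinates shows that the corner is an endpoint of the segment. Hence $u'\in\{u,w\}$.

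Let $\Omega$ be the set of $x$ such that $\bar x$ is within $R/10$ of some centre. For $x\in\Omega$, let $o(x)$ be the least owner of such a centre. Put $o(x)=1$ outside $\Omega$. After a query at $x$, the vertex $o(x)$ is explored.

Call a trajectory *regular* if, up to time $B$, it stays in $\Omega$ and satisfies $|\bar X_t-\bar X_{t-1}|\le R/10$. In part (a), require also $|\bar X_0|\le R/10$, which forces $o(X_0)=1$. By (∗), consecutive values of $o$ along a regular trajectory are equal or adjacent.

Only the background gives mass to $\Omega^c$, so $\pi(\Omega^c)\le\Pr(\chi^2_q>n^2/100)\le e^{-cn^2}$. The same bound applies to the probability of a long proposal, and to that of $|\bar X_0|>R/10$ in part (a). Since $\mu P^t\le10N\pi$, both trajectories are regular with probability at least $1-B^{-13}$.

*Step 2: a quantity on which the chains agree after meeting.* We prove (a). Since $W\ge L$, we may assume that $L\le B^{1/3}$.

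Let $O_t$ be the number of unordered pairs of distinct vertices that occur an odd number of times among $\{o(X_{i-1}),o(X_i)\}$, $1\le i\le t$. Define $O'_t$ from $(Y_i)$ in the same way. For each instance, $O_t$ and $O'_t$ have the same law, which we denote by $\lambda_t$.

Run the coupling until it has output $X_B$ or asks for query number $B+1$. Then query all the states it has output. This is an exploration.

Suppose that $W\le B$, that $\mathcal T$ holds, and that both trajectories are regular. The walks $o(X_0),\dots,o(X_\tau)$ and $o(Y_0),\dots,o(Y_{\tau-L})$ lie in the tree $\Gamma$, start at the root and end at the same vertex. In a tree, the edges that a walk crosses an odd number of times form the path between its endpoints. So the two sets of odd pairs coincide at the meeting time, and by Assumption 2.2 they coincide afterwards. For $L\le t\le B$ we obtain
$$\mathbb P^*(O_t\ne O'_{t-L})\le\mathbb P^*(W>t)+2B^{-13}.$$
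Applying the coupling inequality for each instance and summing,
$$\mathbb E^*\Big[\sum_{1\le i\le B/L}d_{\rm TV}(\lambda_{iL},\lambda_{(i-1)L})\Big]\le\mathbb E^*[W]+1. \tag{A.6}$$

*Step 3: this quantity drifts and concentrates.* Fix a good instance. Let $b=\lceil3t_\star\log N\rceil$, so that $b\le n^{14}B^{1/10}$, and let $I=\lfloor B/b\rfloor-1$. For $1\le i\le I+1$, *block* $i$ is the walk $o(X_{(i-1)b}),\dots,o(X_{ib})$. Block $0$ is empty. Let $\mathcal D$ be the event that blocks whose indices differ by at least $2$ share no vertex.

By (∗), only the background and the bumps of $v$ and of its neighbours give mass to $\{o=v\}$. Hence $\pi(o=v)\le3D/N$. For $t'\ge t+b$, Proposition 2.1(b) applied to the indicators of these sets gives
$$\mathbb P_\pi\big(o(X_t)=o(X_{t'})\big)\le\frac{3D}N+\sum_v10N\,\pi(o=v)^{1/2}\cdot N^{-3}\pi(o=v)^{1/2}\le\frac{4D}N .$$
Thus $\mathbb P_\pi(\mathcal D^c)=O(B^{-16})$.

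For $1\le i\le I$, let $\Delta_i\in[0,b]$ count the pairs of distinct vertices that occur as a step in block $i$, do not occur in block $i-1$, and occur an odd number of times in blocks $i$ and $i+1$ together. Put $\Sigma_j=\sum_{i\le j}\Delta_i$. On $\mathcal D$, a pair that first occurs in block $i$ occurs only in blocks $i$ and $i+1$. Therefore
$$|O_{jb}-\Sigma_j|\le b\qquad\text{on }\mathcal D,\text{ for }1\le j\le I .$$

On $\mathcal D$ we also have $\Delta_i\ge1$ for $2\le i\le I$. To see this, let $U$ be the vertex set of block $i-1$. Block $i$ starts in $U$. It ends outside $U$, because its last vertex belongs to block $i+1$. So some pair with exactly one vertex in $U$ occurs an odd number of times in block $i$. Such a pair occurs in neither block $i-1$ nor block $i+1$. It follows that
$$\mathbb E_\pi[\Sigma_{j'}]-\mathbb E_\pi[\Sigma_j]\ge(j'-j)/2\qquad\text{for }1\le j<j'\le I .$$

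If $i'\ge i+4$, the parts of the trajectory that determine $\Delta_i$ and $\Delta_{i'}$ are at least $b$ steps apart. Proposition 2.1(b) then gives $|\operatorname{Cov}(\Delta_i,\Delta_{i'})|\le10b^2N^{-2}$. Hence $\operatorname{Var}(\Sigma_j)\le8Ib^2\le s^2$, where $s=\sqrt{8Bb}$.

Let $t_j$ be the largest multiple of $L$ not exceeding $jb$. Then $|O_{t_j}-O_{jb}|\le L$, and $b+L\le s$. By Chebyshev's inequality, $O_{t_j}$ is within $4s$ of $\mathbb E_\pi[\Sigma_j]$ with probability at least $7/8$. Consequently $d_{\rm TV}(\lambda_{t_j},\lambda_{t_{j'}})\ge3/4$ whenever $j'-j\ge17s$. By the triangle inequality, the sum in (A.6) is at least
$$\frac34\Big\lfloor\frac{I-1}{\lceil17s\rceil}\Big\rfloor\ge cB^{1/2}b^{-3/2}\ge c\,n^{-21}B^{7/20}\ge B^{1/3}+1$$
for every good instance. This proves (a).

*Step 4: stationary starts.* Generate $X_0$ by drawing a vertex $u$ with probability $\int\gamma_u/Z$, revealing its label, exploring it, and sampling from the density proportional to $\gamma_u$, with independent Normal remaining coordinates. Generate $Y_0$ in the same way from an independent vertex $u'$. The probabilities $\int\gamma_u/Z$ do not depend on the instance and are $O(1/N)$. So each of $u,u'$ is unseen when drawn, except with probability $O(D/N)$.

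Continue the exploration as in Step 2. The bounds of Section A.2 on collisions and on subsequent lucky probes still apply. With $\mathbb P^*$-probability at least $1-B^{-13}$, the vertices $u$ and $u'$ therefore lie in different components of $\Gamma$.

By (∗), $o(X_0)$ is equal or adjacent to $u$, and $o(Y_0)$ is equal or adjacent to $u'$. If $W\le B$ and both trajectories are regular, the two walks connect $u$ to $u'$ in $\Gamma$. Hence $\mathbb P^*(W\le B)\le2B^{-13}$, which proves (b). ∎

### A.4 Proof of Theorem 3.2

(a) Let $\ell=2Qk+2$. For each good instance define
$$f(x)=\sum_v\frac{\gamma_v(\bar x)}{\gamma(\bar x)}\,\Phi_\ell(v).$$
Then $|f|\le N^\ell$. The coefficients $\gamma_v(\bar x)/\gamma(\bar x)$ form a probability vector. After a query at $x$, this vector is known and is supported on explored vertices.

The integrals $\int\gamma_v$ do not depend on the instance, so Lemma 4.1(b) gives
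$$\mathbb E^*[\pi(f)]\le2B^{-3}. \tag{A.7}$$

Run the coupling to time $k$ and query $X_k$. This takes at most $\ell$ probes, so on $\mathcal T$ every explored vertex has depth at most $\ell$. By Lemma 4.1(a) and (c),
$$\mathbb E^*[f(X_k)]\ge1-2B^{-3}. \tag{A.8}$$

For $L\le t\le T$, run the coupling to time $t$ and query $X_t$ and $Y_{t-L}$. By Lemma 4.1(c), the conditional means of $f(X_t)$ and $f(Y_{t-L})$ are each within $\varepsilon$ of a number in $[0,1]$. The two numbers are equal when $X_t=Y_{t-L}$. Assumptions 2.1 and 2.2 then give
$$\big|\mathbb E^*[f(X_t)]-\mathbb E^*[f(X_{t-L})]\big|\le\mathbb P^*(\tau>t)+2B^{-3}. \tag{A.9}$$

Let $\delta=\max_\pi d_{\rm TV}(\pi_T,\pi)$, so that $|\mathbb E^*[f(X_T)]-\mathbb E^*[\pi(f)]|\le2N^\ell\delta$. Sum (A.9) over $t=k+L,k+2L,\dots,T$, and combine with (A.7) and (A.8). We obtain
$$1-3B^{-2}\le\max_\pi u_\pi(k)+2N^\ell\delta .$$
If the first term on the right is below $1/2$, then $\delta\ge N^{-\ell}/5$. Since $N\le2^{n/2}$ and $\ell\le4Qk$, this is at least $2^{-3nQk}$.

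(b) Take $k=\lfloor B^{1/5}\rfloor$ and the largest admissible $T$, so that $T\ge B^{4/5}/2$. Then
$$\delta\le2^ne^{-B^{3/5}/2}<2^{-3nB^{2/5}}\le2^{-3nQk}.$$
By (a), $u_\pi(k)\ge1/2$ for some $\pi$. The function $u_\pi$ is nonincreasing, which gives the first claim. The second follows from
$$u_\pi(k)\le\mathbb E_\pi[\tau\mathbf 1(\tau>k)]\le k^{-\eta}\,\mathbb E_\pi[\tau^{1+\eta}].\qquad∎$$

### A.5 Proof of Theorem 3.3

Let $\beta$ be the maximal bias and let $\theta=\max_\pi\mathbb P_\pi(C>B)$. Consider the following function of the instance:
$$U=\sum_v\sigma_v\big(1-\Phi_{2k}(v)\big),\qquad|U|\le2N^{2k+1}.$$
Under $\mathbb P^*$ the signs are independent, uniform and independent of the graph. Proposition 2.1(c) and Lemma 4.1(b) give
$$\mathbb E^*[\pi(h)U]=\frac\alpha N\sum_v\big(1-\mathbb E^*[\Phi_{2k}(v)]\big)\ge\frac17 .$$
Replace $\pi(h)$ by $H$, and remove the event $\{C>B\}$ by Cauchy–Schwarz. This yields
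$$\mathbb E^*[HU\mathbf 1(C\le B)]\ge\frac17-2N^{2k+1}\big(\beta+\sqrt{V\theta}\big). \tag{A.10}$$

We now bound the left side from above. Run the estimator until it stops or asks for query number $B+1$. This is an exploration with at most $2\min(C,B)$ probes, and $H\mathbf 1(C\le B)$ is $\mathcal F$-measurable. Given $\mathcal F$, the signs of unexplored vertices are centred and independent of the graph. Therefore
$$\mathbb E^*[U\mid\mathcal F]=\sum_{v\text{ explored}}\sigma_v\big(1-\mathbb E^*[\Phi_{2k}(v)\mid\mathcal F]\big).$$

Let $\xi_i=1$ if no collision or lucky probe precedes probe $i$, and this probe addresses a seen, unexplored vertex $v_i$ of depth greater than $2k$. Otherwise let $\xi_i=0$. The variable $\xi_i$ is determined before $\sigma_{v_i}$ is revealed, so $M=\sum_i\xi_i\sigma_{v_i}$ is a sum of martingale differences. A vertex addressed by probe $i$ in this way has depth at most $i$, so $\xi_i=0$ for $i\le2k$. Hence
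$$\mathbb E^*[M^2]=\mathbb E^*\Big[\sum_i\xi_i\Big]\le2\,\mathbb E^*[(C-k)_+].$$

At most $2B+1$ vertices are explored. By Lemma 4.1(c), including the bound $\varepsilon\ge\mathbf 1(\mathcal T^c)$, we have $|\mathbb E^*[U\mid\mathcal F]-M|\le5B\varepsilon$. Cauchy–Schwarz and the hypotheses now give
$$\mathbb E^*[HU\mathbf 1(C\le B)]\le\sqrt{2V\,\mathbb E^*[(C-k)_+]}+5B^{-2}\sqrt V\le\frac1{10}+5B^{-3/2}.$$
Comparing with (A.10),
$$\beta+\sqrt{B\theta}\ge\frac{N^{-2k-1}}{50}\ge\frac{2^{-3nk/2}}{50}.$$
One of the two terms on the left is at least half of the right side. In either case $\beta+\theta\ge2^{-4nk}$. ∎

### A.6 Proof of Corollary 3.4

(a) Suppose that $K<B^{1/3}$, and take $V=K$ and $k=\lceil nK\rceil$. Then $V\,\mathbb E_\pi[(C-k)_+]\le K^3e^{-n}\le1/200$. Theorem 3.3 gives $Ke^{-B/K}\ge2^{-4nk}$. Hence $B\le9n^2K^2<9n^2B^{2/3}$, which is false for large $n$.

(b) The estimator (2.1) is unbiased, with $|H|\le2\tau$ and $C\le K\tau$. It satisfies the hypotheses of (a) with $8K^3$ in place of $K$. Thus $K\ge B^{1/9}/2\ge B^{1/10}$.

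(c) Repeat the algorithm until it succeeds, and apply $h$ to its output. This estimator is unbiased, with $|H|\le1$ and $\mathbb P_\pi(C>t)\le2\cdot2^{-t/K}$. Apply (a) with $2K$ in place of $K$. ∎

### A.7 Proof of Proposition 3.5

The $4^n$ queries at points with $\bar x=(0,Rz,Rz')$, for $z,z'\in\{0,1\}^n$, determine $\pi$. For $z\ne z'$, the argument for (∗) shows that $\gamma$ exceeds the background there exactly when $z$ and $z'$ label adjacent vertices. This identifies the labelled graph, which is connected by (2.3). For $z=z'=z_u$, the sign of $\partial\gamma/\partial x^0$ is $\sigma_u$.

Let $\delta=e^{-k/(2t_\star)}\le e^{-5n}$. Run random walk Metropolis from $\mu$ for $k-1$ steps, which takes $k$ queries. By Proposition 2.1(b), the number $\beta_\pi=\pi(h)-\mu P^{k-1}(h)$ satisfies $|\beta_\pi|\le\delta$.

Independently, with probability $\delta$, make the $4^n$ queries, compute $\beta_\pi$, and output $h(X_{k-1})+\beta_\pi/\delta$. Otherwise output $h(X_{k-1})$. The result is unbiased and bounded by $2$. Finally,
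$$\mathbb E_\pi[C^2]\le2k^2+2\delta\,16^n\le2k^2+1,\qquad4\,\mathbb E_\pi[(C-k)_+]=4\delta\,4^n\le\frac1{200}.\qquad∎$$
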